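# A Sharp Crossing-Time Bound for Disk Robots on Concurrent Corridors, and the Cost of Yielding Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ disk robots of radius $d$, each moving forward at speed at most $\bar v$ along its own straight corridor through a common point. A recent Control Barrier Function (CBF) design keeps such robots apart by admitting one at a time into a conflict zone. This paper determines how much time can be saved by requiring only that the robots not collide. Let $\psi$ be the smallest angle between corridors and let $T_0=2d/(\bar v\sin(\psi/2))$. The one-at-a-time rule puts more than $(N-1)T_0$ between the first and the last crossing. We prove that, if the crossing order may be chosen, $2T_0$ suffices for every $N$, every layout and all given directions of travel. For every odd $N\ge3$, a regular junction needs exactly $2T_0$. On that junction a uniformly random order needs $\Theta(\sqrt N)\,T_0$ on average, and the worst order needs exactly $(N-1)T_0$. For each fixed order, we give a Lipschitz, input-constrained controller that is collision-free and deadlock-free from upstream initial states. From a distant common starting line, it comes arbitrarily close to the optimal time for that order.

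## I. INTRODUCTION

Where several warehouse corridors meet, robots must take turns, and the rule that keeps them apart also limits how quickly they get through. Rostomyan, Savla and Ioannou [1] study $N$ robots on straight corridors through one point. Their safe set allows at most one robot in a disk of radius greater than $d/\sin(\psi/2)$, and a yielding matrix expresses who should give way to whom. Since $\psi\le\pi/N$, this disk grows with $N$, and each robot crosses it alone. Crossing times are not bounded in [1]. We ask how far any controller for the same robots can improve on this safety specification, and how the answer depends on the yielding preferences.

The corresponding question for two vehicles is settled. Conflicts between two straight routes are a classical subject in air traffic [2], and the minimum delay between two constant-speed robots heading for one point appears in [3, Lemma 1]. For many robots, optimal start times can be computed by mixed-integer programming [4], and a related crossing problem is NP-complete [5]. Assigned priorities can be executed by feedback [6], for example through virtual platooning [7]. Batching is known to outperform first-come-first-served at a two-road crossing [8], and the cost of imposing a single order at a four-arm intersection has recently been measured [9]. None of these works bounds the optimal time for $N$ concurrent corridors in terms of $\psi$ alone. Adding up the worst-case two-robot delays gives $(N-1)T_0$ again.

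This paper makes three contributions.

1. Any number of robots, one per corridor, can cross within $2T_0$. This is less than the one-at-a-time rule needs for three of them. The constant 2 is optimal for every odd $N\ge3$ (Theorem 1).
2. The saving depends on the freedom to choose the order. On the extremal junctions, the best, a uniformly random and the worst order need $2$, $\Theta(\sqrt N)$ and $N-1$ times $T_0$, respectively (Theorem 2). We also find, up to constant factors, the worst-case trade-off between time and overruled preferences (Theorem 3).
3. Given a long enough approach, input constraints and Lipschitz feedback cost arbitrarily little extra time (Theorem 4). Unlike the controller of [1], ours fixes the order in advance.

## II. PRELIMINARIES

### A. Notation

We write $[N]=\{1,\dots,N\}$ and assume $N\ge3$. The function $\operatorname{sat}$ clips its argument to $[0,1]$. Define
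$$\alpha=\frac{\pi}{2N},\qquad \omega(k)=|\sec k\alpha|,\qquad \Delta=\csc\alpha>0.6366N .$$
Then $\omega(N\pm j)=\csc j\alpha$ for $0<j\le N$. In particular, $\omega(k)\le\Delta$ for all integers $0<k<2N$ with $k\ne N$.

### B. Background

The function $\omega$ is increasing and convex on $[0,N)$, so moving a unit from a smaller argument to a larger one cannot decrease a sum of its values. Hence, for positive integers $k_1,\dots,k_r$ with sum at most $K<N$,
$$\sum_l\omega(k_l)\le(r-1)\omega(1)+\omega(K-r+1).\tag{1}$$

On $(0,\pi/2)$, the function $(\sec x-1)/x^2$ increases and $\sin x/x$ decreases. This gives the following estimates for $N\ge5$:
$$\omega(1)\le1+\frac{1.5}{N^2},\quad \omega(2)\le1+\frac6{N^2},\quad \csc3\alpha\le\frac N4,\quad \csc2\alpha\le0.341N.\tag{2}$$
For $N\ge6$, the last one improves to $\csc2\alpha\le N/3$.

## III. PROBLEM FORMULATION

*Kinematic model:* We use the model of [1] in path coordinates. Robot $i$ is a disk of radius $d$ centered at $s_ie_i$, where the heading $e_i\in\mathbb R^2$ is a fixed unit vector, and
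$$\dot s_i=v_i,\qquad \dot v_i=\max\{u_i,-\tau v_i\},\qquad u_i\in[u_m,u_M],$$
with $u_m<0<u_M$ and $\tau>0$.

A *junction* is a list of headings whose lines $\mathbb Re_i$ are distinct. The smallest angle between two of the lines is $\psi\le\pi/N$. The angle between $e_i$ and $e_j$ is $\theta_{ij}\in[\psi,\pi-\psi]$.

We consider motions with $0\le v_i\le\bar v$ in which every robot starts with $s_i<0$ and reaches the origin. (A speed bound for the controller of [1] is given in [1, Proposition 2].) Let $t_i$ be the first time at which $s_i=0$. The *span* of the motion is $\max_it_i-\min_it_i$. Our unit of time is
$$T_0=\frac{2d}{\bar v\sin(\psi/2)}.$$

*Safety specifications:* A motion is *collision-free* if the centers always stay at least $2d$ apart. It is *exclusive* if, for some $\tilde d>d/\sin(\psi/2)$, the open disk of radius $\tilde d$ about the origin never contains two centers. Every motion that stays in the safe set of [1] is exclusive.

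The next proposition extends the two-robot delay of [3] to variable speeds.

**Proposition 1.** Every exclusive motion has span greater than $(N-1)T_0$. Every collision-free motion satisfies
$$|t_i-t_j|\ge w_{ij}:=\frac{2d}{\bar v\cos(\theta_{ij}/2)}\qquad(i\ne j).\tag{3}$$
Conversely, if (3) holds, then the motion $s_i(t)=\bar v(t-t_i)$ is collision-free.

*Proof.* Expanding both sides shows that
$$\|s_ie_i-s_je_j\|^2=(s_i-s_j)^2\cos^2\tfrac{\theta_{ij}}2+(s_i+s_j)^2\sin^2\tfrac{\theta_{ij}}2.\tag{4}$$
This proves the converse. Now let $t_i\le t_j$. At some time in $[t_i,t_j]$ we have $s_i=-s_j=r\ge0$, and the speed bound gives $t_j-t_i\ge2r/\bar v$. In an exclusive motion $r\ge\tilde d$, so $t_j-t_i>T_0$. In a collision-free motion, (4) gives $r\cos(\theta_{ij}/2)\ge d$. ∎

*Crossing orders:* A *chain* of an order $\sigma$ is a subsequence of $\sigma$. Its *cost* is the sum of $w_{ij}$ over its steps, that is, over its consecutive pairs. Let $T(\sigma)$ be the least span of a collision-free motion that crosses in the order $\sigma$. Then
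$$T(\sigma)=\text{the largest cost of a chain of }\sigma.\tag{5}$$
Indeed, (3) gives the lower bound, and it is attained by taking $t_j$ to be a constant plus the largest cost of a chain ending at $j$. Since $w_{ij}\le T_0$, every order has $T(\sigma)\le(N-1)T_0$.

For odd $N$, the *regular junction* has heading angles $i(\pi-\pi/N)$, $i\in[N]$. These headings are equally spaced around the circle, $\psi=\pi/N$, and
$$w_{12}=w_{23}=\dots=w_{N1}=T_0.\tag{6}$$

*Problem Statement:* Determine how large $T(\sigma)/T_0$ can be over all junctions when $\sigma$ is (i) chosen freely, (ii) random or prescribed, or (iii) close to a prescribed ranking. Then realize $T(\sigma)$ by Lipschitz feedback under the input constraints.

## IV. PROPOSED SCHEDULE AND CONTROLLER

We first pass to a discrete problem. Label the $2N$ vectors $\pm e_i$ counterclockwise by the integers modulo $2N$, and identify each robot with the label of its heading. The set $X$ of these labels contains exactly one of $a$ and $a+N$, for every $a$.

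**Proposition 2.** If the labels of robots $i$ and $j$ differ by $k$, then $w_{ij}/T_0\le\omega(k)/\Delta$.

*Proof.* We may assume $1\le k\le N-1$. Put $n=N-k$. The angle $\pi-\theta_{ij}$ between $e_i$ and $-e_j$ consists of $n$ gaps between adjacent labels, each at least $\psi$. Therefore
$$\frac{w_{ij}}{T_0}\le\frac{\sin(\psi/2)}{\sin(n\psi/2)}\le\frac{\sin\alpha}{\sin n\alpha}=\frac{\omega(k)}{\Delta}.$$
The second inequality holds because $\psi/2\le\alpha$ and the logarithmic derivative $\cot x-n\cot nx$ is nonnegative on $(0,\alpha]$. ∎

**Free crossing order:** Until the end of the proof of Theorem 1, a step between labels that differ by $k$ is charged $\omega(k)$. The goal is an order in which every chain costs at most $2\Delta$.

The natural candidate is a *sweep*, which serves the robots by increasing label. A sweep works if each half-circle inside it contains enough robots. Define
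$$H_a=\{a,\dots,a+N-1\},\qquad M=\left\lfloor\min\left\{\tfrac{2N}3,\tfrac{5N}8+1\right\}\right\rfloor .$$

**Proposition 3.** Let $N\ge5$, and let $0\le x_0<\dots<x_r\le2N-1$ be labels in $X$. Suppose that, for each $a\in\{0,\dots,N\}$, at most $M$ of them lie outside $H_a$. Then $\sum_l\omega(x_l-x_{l-1})\le2\Delta$.

*Proof.* We first show that
$$F(n):=(n-2)\omega(1)+\omega(2)+\csc n\alpha\le\Delta\qquad(2\le n\le M-1).\tag{7}$$
By (2) and $n+2\le2N/3+1$, we have $F(n)\le n-1+1.3/N+\csc n\alpha$. This bound is convex in the real variable $n$, so it suffices to compare it with $0.6366N$ at the endpoints.

- At $n=2$, it is at most $1.26+0.341N<0.6366N$.
- For $N\ge24$, take the right endpoint $n=5N/8$. The bound is at most $0.625N+0.258<0.6366N$.
- For $5\le N\le24$, take $n=2N/3-1$. It suffices that $0.0301N+1.3/N+\csc(\frac\pi3-\frac\pi{2N})\le2$. The left side is convex in $N$, below $1.91$ at $N=5$, and below $1.98$ at $N=24$.

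This proves (7). Now let the largest step go from $x$ to $x+k$. Note that $k\ne N$, that $r\le N-1$, and that $r\omega(1)\le r+0.3$.

*Case 1: $k\le N-3$.* Convexity and (2) give $\omega(j)\le\omega(1)+(j-1)/4$ for $1\le j\le N-3$. The cost is therefore at most $r+0.3+(2N-1-r)/4<1.25N<2\Delta$.

*Case 2: $k=N-2$.* Similarly, $\omega(j)\le\omega(1)+(j-1)/3$ for $1\le j\le N-2$. (For $N=5$, the right endpoint is checked directly: $\omega(3)<1.71<\omega(1)+2/3$.) So the cost is at most $2(r+N)/3$.

Some $H_a$ with $0\le a\le N$ contains $x,\dots,x+k$, and hence contains at most three of the labels. Thus $r\le\min\{N-1,M+2\}\le0.9N$, and the cost is less than $1.27N<2\Delta$.

*Case 3: $k\ge N-1$.* Some $H_a$ with $0\le a\le N$ contains at most one of the labels. If $x<N$, take $H_{x+1}$ and use $x+N\notin X$. If $x=N$, then $2N-1\in X$, so $N-1\notin X$ and we take $H_{N-1}$. Hence the number $n=r-1$ of other steps is at most $M-1$.

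The largest step costs at most $\Delta$, so it remains to bound the other steps by $\Delta$. Their lengths sum to at most $N$. If the sum is at most $N-1$, the bound is immediate for $n\le1$ and follows from (1) and (7) for $n\ge2$.

If the sum is $N$, then $k=N-1$, $x_0=0$ and $x_r=2N-1$. Then $N-1,N\notin X$, so the largest step is neither first nor last. Both steps next to it have length at least 2, since no two labels differ by $N$. By convexity, the other steps cost at most as much as steps of lengths $1,\dots,1,2,N-n$. That cost is $F(n)\le\Delta$. ∎

When the headings form three dense clusters, the hypothesis of Proposition 3 can fail wherever the sweep starts. In that case, the next proof moves a few robots to the middle of the sweep.

**Theorem 1.** Every junction has an order $\sigma$ with $T(\sigma)\le2T_0$. For every odd $N\ge3$, every collision-free motion on the regular junction has span at least $2T_0$.

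*Proof.* The cycle in (6) is odd, so the crossing times cannot alternately rise and fall around it. Some robot therefore crosses after one of its neighbors on the cycle and before the other. By (3), the span is at least $2T_0$.

For the upper bound, a chain with at most two steps costs at most $2\Delta$, which settles $N=3$. For $N=4$, the set $X$ is a rotation of $\{0,1,2,3\}$ or $\{0,2,3,5\}$. In the listed order, the only three-step chain costs at most $3\sqrt2<2\Delta$. From now on let $N\ge5$.

*Step 1: when a sweep suffices.* Extend $X$ periodically to $\mathbb Z$. Put $G(a)=|X\cap H_a|$ and $g=N-M$, and note that $g\le M$. Then
$$G(a+N)=N-G(a),\qquad G(a+1)-G(a)=\begin{cases}-1,&a\in X,\\+1,&a\notin X.\end{cases}$$
Call $a$ *light* if $G(a)<g$. If there are $N+1$ consecutive integers that are not light, shift the labels so that they are $0,\dots,N$. Proposition 3 then applies to every chain of the sweep, and we are done. So assume that among any $N+1$ consecutive integers, one is light.

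*Step 2: structure of the remaining case.* If $a$ is light, then $G(a+N)\ge M+1$. Hence two light integers never differ by $N-1$, $N$ or $N+1$.

Fix a light $p$. Let $b$ be the last light integer before $p+N$, and let $c$ be the first one after it. Then $c-b\le N+1$, and so $c-b<N$. The sets $H_p,H_b,H_c$ cover a full period, which gives $N\le3(g-1)$. Since $g=\lceil\max\{N/3,\,3N/8-1\}\rceil$, it follows that
$$N/3+1\le g\le(3N-1)/8,\qquad\text{and so}\qquad N\ge27 .$$

We have $G(b)=G(c)=g-1$, and $G(b')=M+1$ for some $b'\in(b,c)$. Put $D=M-g+2\ge N/4+2$, and shift the labels so that $c=N+1$. Neither $N-1$ nor $N$ is light, so $G(N)=g$ and $G(N-1)=g+1$. Therefore $N-1,N\in X$, $\;0,2N-1\notin X$, and $G(0)=M$.

Let $q=g-\min_{0\le a\le N}G(a)\ge1$. The minimum is attained in $[0,b]$. Let $\mu=|X\cap[b,b'-1]|$. Counting the unit steps of $G$ gives
$$b\ge D+2q-3,\qquad b'-b=D+2\mu,\qquad N+1-b'\ge D .$$
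These relations and their sum yield
$$N/4\le b<b'\le3N/4,\qquad q+\mu\le N/8-1.\tag{8}$$

*Step 3: the order.* Exactly $D+\mu$ integers in $[b,b'-1]$ lie outside $X$. Discard the two endpoints of this interval and the neighbors of its $\mu$ elements of $X$. By (8), at least $D-\mu-2\ge q$ integers $a$ remain, and each has $a-1,a,a+1\notin X$. Choose $q$ of them, and let $R\subset X$ consist of the corresponding labels $a+N$. Put
$$E=X\cap[1,N-1],\qquad L=(X\cap[N,2N-2])\setminus R,$$
so that $|E|=M$ and $|L|=g-q$. Serve $E$, then $R$, then $L$, each by increasing label.

*Step 4: chains that avoid $R$.* Such a chain is increasing. For $b<a\le N$, at most $N-G(a)\le M$ of its labels lie outside $H_a$. For $0\le a\le b$, the set $R$ is disjoint from $H_a$, so at most $N-G(a)-q\le M$ of them do. Proposition 3 applies.

*Step 5: chains that meet $R$.* By (1) and (2), a chain of $n\ge2$ labels inside $E$ or inside $L$ costs at most $n-1.94+\csc n\alpha$. This is at most
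$$\max\{n,N/3\}+0.06 .\tag{9}$$
Indeed, $\csc n\alpha\le2$ for $n\ge N/3$. For $2\le n\le N/3$, use convexity and $\csc2\alpha\le N/3$.

By (8), the labels in $R$ differ by at most $N/2$. If the chain has a step inside $R$, then by (1) its part in $R$ costs at most $(q-2)\omega(1)+\sqrt2$. In all cases that part costs at most $q-0.5$. A step from $R$ to $L$ has length at most $3N/4$, so it costs at most $\sec(3\pi/8)<2.62$. By (8) and (9), the chain from its first label in $R$ onward costs at most
$$\max\{g,\,N/3+q\}+2.18\le 11N/24+1.18.\tag{10}$$

It remains to bound the part up to the first label $\rho\in R$. Suppose that it has $n\ge1$ labels in $E$, the last being $x$. By the choice of $R$, we have $\rho-x\notin\{N-1,N,N+1\}$, so the step from $x$ to $\rho$ costs at most $\csc2\alpha\le N/3$. If $n\le3N/8+1$, this part therefore costs at most $17N/24+1.06$.

Suppose instead that $n>3N/8+1$. At least $G(b')-G(N)=M+1-g$ labels of $E$ lie in $[b',N-1]$, so at most $g-1$ lie below $b'$. Thus $x\ge b'+n-g$ and $\rho-x\le N-(n-g+1)$. This part then costs at most
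$$n+0.06+\csc\big((n-3N/8+1)\alpha\big).$$
The expression is convex on $3N/8+1\le n\le5N/8+1$. Its endpoint values are at most $17N/24+1.06$ and $5N/8+3.68$.

Adding (10), the whole chain costs at most
$$\max\{7N/6+2.24,\;13N/12+4.86\}<1.2732N<2\Delta,$$
because $N\ge27$. Proposition 2 and (5) complete the proof. ∎

**Remark 1.** The order is found by sorting the headings and scanning $G$, in $O(N\log N)$ operations. By Proposition 1, it beats every exclusive motion by a factor greater than $(N-1)/2$, on every junction.

**Remark 2.** The schedule must depend on the directions of travel. Take $N$ equiangular corridors, numbered by angle, and a timetable that is collision-free for all choices of directions. By (3), it has $|t_{i+n}-t_i|\ge T_0\sin\alpha/\sin n\alpha\ge T_0/n$ for $n\le N/2$.

Suppose such timetables of span at most $CT_0$ exist for arbitrarily large $N$. A diagonal argument then gives a sequence $(x_i)$ in $[0,1]$ with $n|x_{i+n}-x_i|\ge1/C$ for all $i$ and $n$. Chung and Graham [10] proved that every sequence in $[0,1]$ satisfies
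$$\inf_n\liminf_{i\to\infty} n|x_{i+n}-x_i|\le\Big(1+\sum_{k\ge1}1/\mathrm{Fib}_{2k}\Big)^{-1},$$
where $\mathrm{Fib}_k$ is the $k$th Fibonacci number. Hence $C\ge2.535$.

**Yielding preferences:** Preferences that come from task priorities or arrival times need not be related to the geometry. The next result shows what it costs to honor all of them.

**Theorem 2.** Let $\sigma$ be a uniformly random order. On every junction, $\mathbb E\,T(\sigma)\le13\sqrt N\,T_0$. On the regular junction, $\mathbb E\,T(\sigma)\ge\sqrt N\,T_0/5$, and the largest value of $T$ over all orders is $(N-1)T_0$.

*Proof.* The last claim follows from (5) and (6), using the order $1,\dots,N$.

For the lower bound, generate $\sigma$ by sorting independent uniform keys in $[0,1]$. Take $n=(N-1)/2$ disjoint pairs from (6), and divide $[0,1]$ into $q=\lfloor\sqrt n\rfloor$ equal cells. A given cell contains both keys of some pair with probability $1-(1-q^{-2})^n\ge1-1/e$. Choosing one pair from each such cell gives a chain that costs at least $T_0$ per chosen pair. Since $N\le7q^2$, we obtain
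$$\mathbb E\,T(\sigma)\ge(1-1/e)\sqrt{N/7}\,T_0\ge\sqrt N\,T_0/5 .$$

For the upper bound, say that a pair has *defect* $j$ if its labels are at cyclic distance $N-j$. By Proposition 2, such a pair costs at most $T_0\sin\alpha/\sin j\alpha\le\pi T_0/(2j)$. At most $2KN$ ordered pairs have defect at most $K$.

Consider the subsequences $a_1,b_1,\dots,a_\ell,b_\ell$ of $\sigma$ in which every pair $(a_l,b_l)$ has defect at most $K$. For each $\ell\ge0$, their expected number is at most $(2KN)^\ell/(2\ell)!$. Let $Z_K$ be the largest $\ell$ that occurs. Deleting pairs preserves the property, so there are at least $2^{Z_K}$ such subsequences. Hence $\mathbb E\,2^{Z_K}\le\cosh\sqrt{2KN}$, and Jensen's inequality gives $\mathbb E Z_K\le\sqrt{2KN}/\ln2$.

A chain has at most $2Z_K$ steps of defect at most $K$, because taking every second such step gives disjoint pairs. Using $1/j=\sum_{K\ge j}1/(K(K+1))$, we get
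$$\frac{\mathbb E\,T(\sigma)}{T_0}\le\pi\sum_{K\ge1}\frac{\mathbb EZ_K}{K(K+1)}\le\frac{\pi\sqrt{2N}}{\ln2}\sum_{K\ge1}\frac1{\sqrt K(K+1)}<13\sqrt N .$$
The last sum is at most 2, since its terms are at most $2/\sqrt K-2/\sqrt{K+1}$. ∎

**Remark 3.** The square root has the same origin as in the theorem of Justicz, Scheinerman and Winkler on disjoint random intervals [11]. Longest chains with independent heavy-tailed weights are studied in [12]. Here the weights are fixed by the geometry and only the order is random.

The preferences in [1] are soft, so some of them may be overruled. Given a ranking of the robots, call a pair *reversed* if it crosses in the opposite order.

**Theorem 3.** Let $m$ be a positive integer.

1. For every junction and every ranking, some collision-free motion has span at most $(3m-1)T_0$ and reverses at most a fraction $1/m$ of the pairs.
2. On the regular junction with the ranking $1,\dots,N$, every collision-free motion of span less than $mT_0$ reverses at least $(N^2-m^2)/(8m)$ pairs. For $m\le N/2$, this is at least a fraction $1/(6m)$ of the pairs.

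*Proof.* For part 1, split the ranking into at most $m$ consecutive batches of size at most $\lceil N/m\rceil$. Removing corridors cannot decrease $\psi$, so each batch can cross within $2T_0$ by Theorem 1. (This is trivial for a batch of one or two robots.) Leaving $T_0$ between batches ensures (3). Only pairs within a batch are reversed, and there are at most $N(\lceil N/m\rceil-1)/2\le\binom N2/m$ of them.

For part 2, cover the crossing times by $m$ disjoint half-open windows of length $T_0$. Suppose that one window contains the robots $i_1<\dots<i_n$. For $l<n$, robot $i_l+1$ lies outside this window by (6), so it crosses before all $n$ robots or after all of them. It is therefore reversed with $l$ or with $n-l$ of them.

The window thus accounts for at least $\sum_l\min\{l,n-l\}\ge(n^2-1)/4$ reversed pairs. Each pair is counted by at most two windows, and the squares of the window counts sum to at least $N^2/m$. The total is at least $(N^2/m-m)/8$. ∎

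**Feedback realization:** Number the robots so that the chosen order $\sigma$ is $1,\dots,N$. The controller is a virtual platoon [7] with pair-dependent gaps, enforced by second-order barrier functions [13] and a stop line. Fix $\varepsilon>0$ and put
$$\lambda=\min\{\tau,\,|u_m|/\bar v,\,u_M/\bar v\},\qquad r_0=2d/\sin\psi,\qquad z_j=s_j+v_j/\lambda .$$
For $i<j$, define
$$y_{ij}=s_i-s_j-\bar vw_{ij},\qquad h_{ij}=z_i-z_j-\bar vw_{ij},$$
$$\beta_{ij}=\max\big\{-r_0-z_j,\ \min\{y_{ij},h_{ij}\}\big\}.$$
With $f_1=\bar v$, the controller is
$$u_j=\lambda(f_j-v_j),\qquad f_j=\bar v\operatorname{sat}\Big(\frac1\varepsilon\min_{i<j}\min\{\beta_{ij},\,h_{ij}-\varepsilon\}\Big)\quad(j\ge2).\tag{11}$$

**Theorem 4.** The controller (11) is globally Lipschitz. Suppose that $v_j(0)\in[0,\bar v]$ and $z_j(0)\le-r_0$ for all $j$. Then the speed and input constraints hold, the motion is collision-free, and every $s_j(t)\to\infty$. If all robots start at rest at $s_j=-S$, then as $S\to\infty$ the span converges to a limit that is at most $T(\sigma)+2(N-1)\varepsilon/\bar v$.

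*Proof.* The controller is built from finitely many affine functions by minima and maxima, so it is globally Lipschitz. Since $f_j\in[0,\bar v]$, the speeds stay in $[0,\bar v]$. Hence $u_j\in[u_m,u_M]$ and $u_j\ge-\tau v_j$. It follows that $\dot z_j=f_j$ and $\dot y_{ij}=\lambda(h_{ij}-y_{ij})$.

*Safety.* Fix $i<j$ and a time $t$. If $z_j(t)\le-r_0$, then the center of robot $j$ is at least $r_0\sin\psi=2d$ from every other corridor line.

Otherwise, at some earlier time we had both $z_j>-r_0$ and $f_j>0$. At that time $\beta_{ij}>0$, so $y_{ij}>0$ and $h_{ij}>0$. Afterwards $h_{ij}$ stays positive, because $\dot h_{ij}=f_i\ge0$ whenever $h_{ij}\le\varepsilon$. Then $\dot y_{ij}\ge-\lambda y_{ij}$, so $y_{ij}(t)>0$. By (4), the two robots do not collide.

*Deadlock-free operation.* Clearly $s_1\to\infty$. Suppose that $s_i\to\infty$ for all $i<j$. If the nondecreasing function $z_j$ were bounded, then $y_{ij},h_{ij}\to\infty$, and eventually $\dot z_j=\bar v$, a contradiction. Hence $s_j\ge z_j-\bar v/\lambda\to\infty$.

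*Span.* First delete the terms $\beta_{ij}$ from (11). The lags $p_j=\bar vt-S-z_j$ start at zero and are nondecreasing, and $h_{ij}=p_j-p_i-\bar vw_{ij}$. The lags and speeds therefore do not depend on $S$. Put
$$P_1=0,\qquad P_j=\max_{i<j}\,(P_i+\bar vw_{ij}+2\varepsilon).$$
By induction on $j$, the lag $p_j$ increases to $P_j$. Indeed, $\dot p_j=0$ whenever $p_j\ge P_j$, and a limit below $P_j$ would give $\dot p_j$ a positive limit.

Consequently $v_j\to\bar v$, and both $y_{ij}$ and $h_{ij}$ tend to $P_j-P_i-\bar vw_{ij}\ge2\varepsilon$. They exceed $\varepsilon$ after some time $t_*$ that does not depend on $S$. If $S\ge r_0+\varepsilon+\bar vt_*$, then $\beta_{ij}\ge\varepsilon$ at all times, so this trajectory is also the trajectory under (11). Finally, as $t\to\infty$,
$$s_j(t)=\bar vt-S-P_j-\bar v/\lambda+o(1),$$
with an error that does not depend on $S$. The span therefore tends to $P_N/\bar v$, which by (5) is at most $T(\sigma)+2(N-1)\varepsilon/\bar v$. ∎

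## V. NUMERICAL EXAMPLE

The table evaluates the closed-form results on the regular junction; no simulation is involved. We take $d=1$ m and $\bar v=3$ m/s, the robot radius and reference speed used in [1].

| $N$ | Optimal span $2T_0$ | Lower bound $(N-1)T_0$ for exclusive motions |
|---|---|---|
| 3 | 2.67 s | 2.67 s |
| 5 | 4.31 s | 8.63 s |
| 7 | 5.99 s | 17.98 s |
| 9 | 7.68 s | 30.71 s |

For $N=5$, an optimal motion sends the robots through by increasing heading angle, one every $T_0/2\approx1.08$ s. Headings $72^\circ$ apart need a delay of about $0.82$ s, and headings $144^\circ$ apart need exactly $T_0$, so (3) holds.

## VI. CONCLUSION

With one disk robot on each of $N$ concurrent corridors, the one-at-a-time specification of [1] needs more than $(N-1)T_0$. Collision avoidance alone needs at most $2T_0$, and this is sharp for every odd $N\ge3$. The saving comes from choosing the order. On the regular junction it shrinks to a factor of order $\sqrt N$ for a random order, and the worst order still needs $(N-1)T_0$. We have not determined the exact worst case for each even $N$, or the best constants for random orders and in Theorem 3.
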